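# The Critical Width of Projected Bellman Error Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based policy evaluation with nonlinear function approximation minimizes a projected Bellman error whose projection moves with the parameter. This objective can be reduced by fitting the value function, or by turning the projection away from the Bellman error. We ask how wide a network must be for the first mechanism to prevail. For two-layer polynomial networks of degree $\ell$ on $n$-dimensional Gaussian states, with small initialization and a one-neuron value function, we locate the transition to within one neuron. It occurs at the *generic Waring rank*, the width at which the linearized network can already represent every function of that degree. Below this width, the variance reduced primal-dual algorithm drives its objective nearly to zero while its estimate stays near zero forever. Above it, the algorithm learns the value function. We also prove a lower bound of the same order, $n^{\ell-1}$, for several standard activations.

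## 1 Introduction

In reinforcement learning, the standard convergent approach to policy evaluation with nonlinear approximation is to minimize the mean squared projected Bellman error (MSPBE) of Maei et al. [2]. Wai et al. [1] wrote its sampled version as a finite-sum primal-dual problem, and proved that their nPD-VR algorithm finds an $\epsilon$-stationary point with $\mathcal O(m/\epsilon)$ oracle calls. Their experiment shows the objective falling nearly to zero for two-layer networks of two widths.

A small objective need not mean that the policy has been evaluated. The MSPBE measures only the part of the Bellman error that lies in the tangent space of the model, and training moves this space. One might expect this to be harmless once the network is wide enough for its initial tangent space to contain most of the value function.

In this work we ask how wide is wide enough, and find that this expectation is wrong. We make two contributions:

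- For polynomial networks we determine the critical width $k^\star$. If the initial tangent space misses even one dimension of the ambient polynomial space, nPD-VR learns nothing. At width $k^\star-1$, freezing the initial features gives a relative error that vanishes as $n\to\infty$, while training them gives a relative error close to one. At width $k^\star+1$, training succeeds.

- For activations including erf and sine, and softplus when the reward is quadratic, we show that width $\Omega(n^{\ell-1})$ is still necessary.

Both results allow any discount factor and irreversible dynamics. They concern the limit of abundant data and small step sizes, so sampling noise does not cause the failure.

**Related Work** The analyses of nonlinear MSPBE minimization in [1, 2, 3, 4] establish stationarity. Global guarantees are available for very wide networks kept near initialization [5]. The closest earlier observation is by Le et al. [6]: when one projects onto the last-layer features, any features give zero MSPBE. They distinguish this from the tangent projection of [2], which is the one studied here. It is also well known that methods seeking zeros of a gradient can be attracted to saddle points [7]. For semi-gradient temporal-difference (TD) learning, see [8, 9] on convergence and [10, 11] on feature learning.

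On the algebraic side, the Alexander–Hirschowitz theorem [12] is an established tool for describing the expressive power of polynomial networks [13, 14]. Wang et al. [15] showed that lazy training for tensor decomposition needs width $\Omega(n^{\ell-1})$, and that training the features can avoid this cost. We show that under the MSPBE it does not.

**Organization** §2 defines the objective and §3 recalls the algorithm. §4 states the theorems and derives them from six lemmas, which are proved in the supplementary material.

## 2 Markov Reward Process and Nonlinear Function Approximation

A fixed policy induces an ergodic Markov chain on $\mathbb R^n$ with stationary law $\mathcal N(0,I)$, transition operator $P$, reward $r(s)$ and discount factor $\gamma\in(0,1)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal N(0,I))$, and $|\cdot|$ for the Euclidean norm. Put $A:=I-\gamma P$. Since $P$ is a contraction,

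$$\|AF\|\le2\|F\|,\qquad \langle AF,F\rangle\ge(1-\gamma)\|F\|^2. \tag{1}$$

The value function is $V^\pi=A^{-1}r$.

### 2.1 The Projected Bellman Error

Let $V_\theta$, $\theta\in\mathbb R^d$, be a smooth family with gradient $g_\theta(s)=\nabla_\theta V_\theta(s)$ and Bellman error $\delta_\theta:=r-AV_\theta$. Its tangent space $\mathsf T_\theta$ is the range of the map $DV_\theta:w\mapsto g_\theta^\top w$. With $\Pi_\theta$ the orthogonal projection onto $\mathsf T_\theta$, the MSPBE is

$$J(\theta):=\tfrac12\|\Pi_\theta\delta_\theta\|^2.$$

The analysis in [1] requires strong concavity in the dual variable. We enforce it with a ridge term, as in [16]:

$$J_\lambda(\theta):=\max_{w\in\mathbb R^d}\Big\{\langle\delta_\theta,DV_\theta w\rangle-\tfrac12\|DV_\theta w\|^2-\tfrac\lambda2|w|^2\Big\},\qquad\lambda>0. \tag{2}$$

Each $J_\lambda$ is smooth, and $J_\lambda\uparrow J$ pointwise as $\lambda\downarrow0$.

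## 3 Variance Reduced Policy Evaluation

Given a stationary trajectory $s_1,\dots,s_{m+1}$, define

$$\mathcal L_i(\theta,w):=\big[r(s_i)+\gamma V_\theta(s_{i+1})-V_\theta(s_i)\big]g_\theta(s_i)^\top w-\tfrac12(g_\theta(s_i)^\top w)^2-\tfrac\lambda2|w|^2.$$

Let $\mathcal L:=\frac1m\sum_i\mathcal L_i$ and $\hat J_\lambda:=\max_w\mathcal L$. Let $\Theta$ be compact and convex, and write $\zeta=(\theta,w)$.

> **Algorithm 1** (nPD-VR [1]). Start at $\zeta^{(0)}=(\theta^{(0)},0)$, with stored points $\zeta_i=\zeta^{(0)}$ for all $i$. At step $t$:
>
> 1. Draw $i_t,j_t$ independently and uniformly from $\{1,\dots,m\}$.
> 2. Form $(\mathsf G_\theta,\mathsf G_w)=\nabla\mathcal L_{i_t}(\zeta^{(t)})-\nabla\mathcal L_{i_t}(\zeta_{i_t})+\frac1m\sum_i\nabla\mathcal L_i(\zeta_i)$.
> 3. Set $\theta^{(t+1)}=\mathcal P_\Theta\{\theta^{(t)}-\beta\mathsf G_\theta\}$, $w^{(t+1)}=w^{(t)}+\alpha\mathsf G_w$, and $\zeta_{j_t}=\zeta^{(t)}$.

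For an event $\mathcal E$ concerning the entire infinite run, define

$$\mathbb P_\infty(\mathcal E):=\liminf_{\lambda\downarrow0}\ \liminf_{m\to\infty}\ \liminf_{\alpha\downarrow0}\ \liminf_{\beta\downarrow0}\ \mathbb P(\mathcal E).$$

This regime respects the upper bounds on $\alpha$ and $\beta/\alpha$ imposed in [1]. The initialization is held fixed while the ridge term vanishes.

## 4 Convergence Analysis

Let $h_q$ be the orthonormal Hermite polynomials. Fix $\ell\ge2$ and a unit vector $v$, and write $s=xv+z$ with $z\perp v$.

**Assumption 1.** *The reward is $r(s)=h_\ell(x)$. The signal evolves as $x'=\rho x+\sqrt{1-\rho^2}\,\mathcal N(0,1)$ with $|\rho|<1$. The remaining coordinates $z$ form an independent Markov chain.*

The dynamics of $z$ may be nonlinear and irreversible. We have $V^\pi=r/b$ with $b:=1-\gamma\rho^\ell\in[1-\gamma,2)$. In particular, $\|V^\pi\|>1/2$.

Define the Hermite neuron $\varphi_u(s):=|u|^\ell h_\ell(u^\top s/|u|)$, which is a homogeneous polynomial in $u$. For $\ell=2$ it is the centered quadratic neuron $((u^\top s)^2-|u|^2)/\sqrt2$. We consider two alternative network models.

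**Assumption 2.** *The network is $V_\theta=\sum_{j=1}^k\varphi_{u_j}$, with $\theta=(u_1,\dots,u_k)\in\mathbb R^{kn}$ and $\Theta=\{|\theta|\le R\}$.*

**Assumption 3.** *The network is $V_\theta=\sum_{j=1}^ka_j\sigma(u_j^\top s)$, with $\Theta=\{\sum_j|a_j|\le B,\ \max_j|u_j|\le2\}$. The activation is smooth, it and its derivatives grow at most polynomially, and $\mathbb E\,\sigma^{(\ell)}(\tau x)\ne0$ for $\tau\in[0,2]$. If $\ell\ge3$, then also $\sigma''(y)=\mu_1y\sigma'(y)+\mu_0\sigma(y)$ for some constants $\mu_0,\mu_1$.*

Assumption 3 holds for softplus with $\ell=2$, for erf and sine with odd $\ell$, and for cosine with even $\ell$.

Under Assumption 2, one neuron represents $V^\pi$ exactly. All networks lie in the space $\mathcal H$ spanned by the multivariate Hermite polynomials of total degree $\ell$. This space has dimension $D=\binom{n+\ell-1}{\ell}$. Since $\langle\varphi_u,\varphi_{u'}\rangle=(u^\top u')^\ell$, the map $u^{\otimes\ell}\mapsto\varphi_u$ identifies the symmetric tensors isometrically with $\mathcal H$.

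Let $k^\star$ be the least $k$ for which $\mathsf T_\theta=\mathcal H$ at generic $\theta$. This number is the generic (complex) Waring rank. By the Alexander–Hirschowitz theorem [12],

$$k^\star=\begin{cases}n,&\ell=2,\\ \lceil D/n\rceil+1,&(n,\ell)\in\{(3,4),(4,4),(5,4),(5,3)\},\\ \lceil D/n\rceil,&\text{otherwise.}\end{cases}$$

**Summary of Main Results** Our first theorem identifies $k^\star$ as the critical width.

---

**Theorem 1.** *Let Assumptions 1 and 2 hold, fix $\eta\in(0,1/4)$, and set $\theta^{(0)}=\varepsilon\xi$. The following hold for almost every $\xi\in\mathbb R^{kn}$, almost every sufficiently small $\varepsilon>0$, and every sufficiently large $R$.*

*(a) If $k<k^\star$, then*

$$\mathbb P_\infty\Big(\sup_t\|V_{\theta^{(t)}}\|\le\eta\ \text{ and }\ \limsup_t\hat J_\lambda(\theta^{(t)})\le\eta\Big)\ge1-\eta.$$

*(b) If $k>k^\star$, and either $\ell$ is even or $\xi_j^\top v>0$ for some $j$, then*

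$$\mathbb P_\infty\Big(\limsup_t\|V_{\theta^{(t)}}-V^\pi\|\le\eta\Big)\ge1-\eta.$$

---

For Gaussian $\xi$, the sign condition in (b) fails with probability $2^{-k}$. Our second theorem shows that the order $k^\star\asymp n^{\ell-1}$ remains necessary for other activations.

---

**Theorem 2.** *Let Assumptions 1 and 3 hold and fix $\eta>0$. There is $c_\star>0$, depending only on $(\eta,\sigma,B,\ell,\gamma)$, with the following property. Draw the $u_j^{(0)}$ independently and uniformly from the unit sphere, and fix outer weights with $\sum_j|a_j^{(0)}|\le c_\star$. If $k\le c_\star n^{\ell-1}$, then*

$$\mathbb P_\infty\Big(\sup_t\|V_{\theta^{(t)}}\|\le\eta\Big)\ge1-\eta.$$

---

**Comparison to Prior Work** In Theorem 1(a) the objective comes close to its *global* minimum. Faster convergence to stationarity, the goal of [1, 3, 4], therefore does not address the failure. The outcome is also worse than that of linear policy evaluation with the initial features.

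**Corollary 1.** *Under Assumptions 1 and 2, let $k=k^\star-1$ and let $\xi$ be standard Gaussian. Let $V_{\rm lin}$ be the linear TD solution for the frozen features $g_{\theta^{(0)}}$. Then*

$$\mathbb E\,\|V_{\rm lin}-V^\pi\|^2\le\frac{\sqrt{(2\ell-1)!!}}{(1-\gamma)^2}\,n^{-(\ell-1)/2}\,\|V^\pi\|^2.$$

The cause can be isolated when $z$ follows the same autoregression as $x$, so that $A=bI$ on $\mathcal H$. Delete the Hessian term from the primal gradient in [1, Eq. (12)], and evaluate at a dual maximizer. The resulting descent direction is $b\,DV_\theta^*\delta_\theta$, a multiple of the expected TD update. It equals $-\nabla f$ in Lemma 3 below, so its flow succeeds at *every* width. In this case the term that makes the method a true gradient method raises the required width from $1$ to $k^\star$.

### 4.1 Proof Outline

Let $E_q$ be the orthogonal projection onto functions of the form $h_q(x)F(z)$, and set

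$$N:=\sum_qqE_q=x\partial_x-\partial_x^2,\qquad M:=\ell I-N.$$

Then $Mr=0$. Assumption 1 implies that $A$ commutes with every $E_q$. For $Z$ in the range of $\sum_{q<\ell}E_q$, we have both $\langle Z,MZ\rangle\ge\|Z\|^2$ and $\langle Z,MZ\rangle\ge\|MZ\|^2/\ell$. Applying (1) to each $E_qZ$ gives

$$\langle AZ,MZ\rangle\ge(1-\gamma)\langle Z,MZ\rangle\ge\kappa\|Z\|\|MZ\|,\qquad\kappa:=\frac{1-\gamma}{\sqrt\ell}. \tag{3}$$

On $\mathcal H$, the spectrum of $M$ lies in $\{0,\dots,\ell\}$ and its kernel is spanned by $r$. Under Assumption 2 we therefore write $V_\theta=yr+Z$, where $y=\sum_j(u_j^\top v)^\ell$ and $Z$ is as in (3).

Let $S_a$ multiply the $v$-component of every $u_j$ by $e^a$. The generating function $e^{u^\top s-|u|^2/2}$ factors over $x$ and $z$. Hence $E_q\varphi_u$ is homogeneous of degree $q$ in $u^\top v$, and of degree $\ell-q$ in the rest of $u$. It follows that

$$V_{S_a\theta}=e^{aN}V_\theta,\qquad DV_{S_a\theta}\,S_aw=e^{aN}DV_\theta\,w. \tag{4}$$

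**Key Lemmas** The first three lemmas use Assumptions 1 and 2 and hold at every width. The first is the central estimate. It says that near the origin the objective is steep, unless the projection captures almost all of the reward or almost none of it.

**Lemma 1.** *For every $\lambda>0$ and every $\theta$ with $Q:=2J_\lambda(\theta)\le1$,*

$$|\theta|\,|\nabla J_\lambda(\theta)|\ge Q(1-Q)-6\ell\|V_\theta\|.$$

Secondly, a small MSPBE confines the estimate to one of two places.

**Lemma 2.** *For every $\theta$,*

$$\min\{\|V_\theta\|,\|V_\theta-V^\pi\|\}\le5\sqrt\ell\,(1-\gamma)^{-2}\sqrt{2J(\theta)}.$$

Where $\mathsf T_\theta=\mathcal H$, the MSPBE equals $f(\theta):=\frac12\|\Pi_{\mathcal H}\delta_\theta\|^2$, whose projection is fixed.

**Lemma 3.** *Suppose that $(\xi_j^\top v)^\ell>0$ for some $j$. For all sufficiently small $\varepsilon$, the gradient flow of $f$ from $\varepsilon\xi$ satisfies $f\to0$ and $V_\theta\to V^\pi$.*

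The next lemma passes from gradient flows to Algorithm 1, for either network model. It does not assume that the dual iterates are bounded.

**Lemma 4.** *Let $\Omega\subset\mathbb R^d$ be open, with $J>2h>0$ on $\Theta\cap\partial\Omega$. Suppose that for each small $\lambda$ there is $T>0$ such that the gradient flow of $J_\lambda$ from $\theta^{(0)}$ stays in the interior of $\Theta$ on $[0,T]$ and lies in $\Omega\cap\{J_\lambda\le\eta h\}$ at time $T$.*

*Then, on an event with $\mathbb P_\infty\ge1-\eta$, all iterates with $t\ge T/\beta$ lie in $\Omega\cap\{\hat J_\lambda<h\}$. If the flow stays in $\Omega$ on $[0,T]$, the earlier iterates also lie in $\Omega$ on this event.*

The last two lemmas are needed for Theorem 2 and Corollary 1.

**Lemma 5.** *Under Assumptions 1 and 3, there is $\eta_0>0$, depending only on $(\sigma,B,\ell,\gamma)$, such that every $\theta\in\Theta$ with $\|V_\theta\|\le\eta_0$ satisfies $\sqrt{2J(\theta)}\ge\frac\kappa2\|V_\theta\|$.*

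**Lemma 6.** *If a random subspace $\mathsf S\subset L^2$ has dimension at most $d'$ and a rotation-invariant law, then $\mathbb E\|\Pi_{\mathsf S}r\|^2\le\sqrt{(2\ell-1)!!\,d'/n^\ell}$.*

**Proof of Theorem 1** Since $\eta<\|V^\pi\|/2$, Lemma 2 provides $h\in(0,\eta)$ such that

$$J(\theta)>2h\quad\text{whenever }\|V_\theta\|=\eta\text{ or }\|V_\theta-V^\pi\|=\eta. \tag{5}$$

*Part (a).* We first check that $r\notin\mathsf T_\xi$ for almost every $\xi$. Take a point where $DV_\theta$ has maximal rank. Its range is a proper subspace of $\mathcal H$, so it omits $\varphi_{v'}$ for some unit vector $v'$. After rotating the neurons we may take $v'=v$. The augmented matrix $[DV_\theta,\ r]$ then has larger rank than $DV_\theta$ ever has. Its entries are polynomials in $\theta$, so the same is true almost everywhere.

Put $\nu:=(1-\|\Pi_\xi r\|^2)/2>0$. Since $\mathsf T_{\varepsilon\xi}=\mathsf T_\xi$ and $\|V_\theta\|\le|\theta|^\ell$, for small $\varepsilon$ we have

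$$2J_\lambda(\varepsilon\xi)\le2J(\varepsilon\xi)\le1-\nu\quad\text{for all }\lambda>0.$$

Let $\omega:=\eta h$ and $\varrho:=\varepsilon|\xi|/(\nu\omega)$. Decrease $\varepsilon$ until $\varrho^\ell<\eta$ and $6\ell\varrho^\ell\le\nu\omega/2$. In particular, $\varrho<1$.

Follow the gradient flow of $J_\lambda$, with time variable $\tau$, and write $Q=2J_\lambda$. While $Q>\omega$ and $|\theta|\le\varrho$, we have $Q(1-Q)\ge\nu\omega$. Lemma 1 then gives $|\theta||\nabla J_\lambda|\ge Q(1-Q)/2$. Hence

$$\frac d{d\tau}\log\frac Q{1-Q}=-\frac{2|\nabla J_\lambda|^2}{Q(1-Q)}\le-\frac{|\nabla J_\lambda|}{|\theta|}\le-\frac d{d\tau}\log|\theta|.$$

So $|\theta|\,Q/(1-Q)$ does not increase, which is a length estimate of Łojasiewicz type. Its initial value is below $\varepsilon|\xi|/\nu$. Thus $|\theta|<\varrho$ up to and including the time when $Q$ reaches $\omega$. This time is finite, because until then $\dot Q\le-(\nu\omega)^2/(2\varrho^2)$. If $Q\le\omega$ initially, we use any short time instead.

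Lemma 4 now applies with $\Omega=\{\|V_\theta\|<\eta\}$ and any $R\ge1$, and proves (a).

*Part (b).* The set $\Sigma:=\{\theta:\mathsf T_\theta\ne\mathcal H\}$ is the common zero set of the $D\times D$ minors of $DV_\theta$. We claim that it has codimension at least two.

Otherwise the complex zero set of these minors would contain a hypersurface, and a nonconstant polynomial would divide every minor. Since $k-1\ge k^\star$, for each $j$ some nonzero minor does not involve $u_j$. The common divisor could then involve none of the $u_j$, which is a contradiction.

The initial points whose $f$-flow meets $\Sigma$ form a smooth image of finitely many manifolds of dimension at most $d-1$. They are therefore a null set. By Fubini's theorem, for almost every $\xi$ and $\varepsilon$ the $f$-flow from $\varepsilon\xi$ avoids $\Sigma$. By Lemma 3, for small $\varepsilon$ there is $T$ at which $f<\eta h$ and $\|V_\theta-V^\pi\|<\eta$. Choose $R$ so that the flow up to time $T$ lies in the interior of $\Theta$.

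Off $\Sigma$, the operator $K_\theta=DV_\theta DV_\theta^*$ is invertible on $\mathcal H$, and

$$J_\lambda=\tfrac12\big\langle\Pi_{\mathcal H}\delta_\theta,\ K_\theta(K_\theta+\lambda I)^{-1}\Pi_{\mathcal H}\delta_\theta\big\rangle\longrightarrow f$$

locally in $C^2$ as $\lambda\downarrow0$. The corresponding flows thus converge uniformly on $[0,T]$. Lemma 4 with $\Omega=\{\|V_\theta-V^\pi\|<\eta\}$ completes the proof. $\square$

**Proof of Theorem 2** We may assume $\eta\le\eta_0$. By Lemma 5, $J>2h$ on $\Theta\cap\{\|V_\theta\|=\eta\}$, where $h=\kappa^2\eta^2/20$. The tangent space has dimension at most $k(n+1)$, so Lemma 6 gives

$$\mathbb EJ(\theta^{(0)})\le\mathbb E\|\Pi_{\theta^{(0)}}r\|^2+4\,\mathbb E\|V_{\theta^{(0)}}\|^2\le C(\sqrt{c_\star}+c_\star^2),$$

with $C$ depending only on $\sigma$ and $\ell$. For small $c_\star$, the initial point lies in the interior of $\Theta$ and in $\Omega=\{\|V_\theta\|<\eta\}$. By Markov's inequality, it also satisfies $J(\theta^{(0)})\le\eta h/2$ with probability at least $1-\eta/2$.

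On this event, apply Lemma 4 with a short time $T$ and with $\eta/2$ in place of $\eta$. Fatou's lemma over the initialization gives the result. $\square$

**Proof of Corollary 1** One more generic neuron fills $\mathcal H$ and adds at most $n$ dimensions. So the orthogonal complement of $\mathsf T_\xi$ in $\mathcal H$ has dimension at most $n$ almost surely. The linear TD bound [17] states that $\|V_{\rm lin}-V^\pi\|\le(1-\gamma)^{-1}\|V^\pi-\Pi_\xi V^\pi\|$. Apply Lemma 6 to the complement. $\square$

## 5 Conclusions and Extensions

For polynomial networks with small initialization, minimizing the MSPBE evaluates the policy only when the tangent space fills $\mathcal H$. At any smaller width the algorithm reduces its objective by moving the projection, even if the initial features were nearly perfect.

Several questions remain. Theorem 1 does not decide the single width $k=k^\star$, where the singular set can be a hypersurface. Theorem 2 has no matching upper bound. We have also not quantified the sample size needed to approach the limit $\mathbb P_\infty$.

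# Supplementary Material

## A Proof of Lemma 1

Let $w$ attain the maximum in (2), and write $\psi=DV_\theta w$, $V=V_\theta$ and $\delta=\delta_\theta$. Optimality gives

$$\langle\delta-\psi,\psi\rangle=\lambda|w|^2,\qquad Q=\langle\delta,\psi\rangle=\|\psi\|^2+\lambda|w|^2. \tag{6}$$

The $w$-gradient of the expression in (2) vanishes at the maximizer. We may therefore compute $\mathsf d:=\frac d{da}J_\lambda(S_a\theta)|_{a=0}$ by differentiating that expression along $(S_a\theta,S_aw)$. Let $w_\parallel$ collect the $v$-components of the blocks of $w$. By (4),

$$\mathsf d=\langle\delta-\psi,N\psi\rangle-\langle ANV,\psi\rangle-\lambda|w_\parallel|^2.$$

Substitute $N=\ell I-M$ in the first term, and use (6) and $Mr=0$:

$$\mathsf d=\langle\psi,M\psi\rangle+\lambda\big(\ell|w|^2-|w_\parallel|^2\big)+\langle AV,M\psi\rangle-\langle ANV,\psi\rangle.$$

The first term is at least $\|\psi\|^2-\langle r,\psi\rangle^2$, and the second is at least $\lambda|w|^2$. Since $\|\psi\|\le1$, each of the last two terms has absolute value at most $2\ell\|V\|$.

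Finally, $|\langle r,\psi\rangle-Q|=|\langle AV,\psi\rangle|\le2\|V\|$. Both $\langle r,\psi\rangle$ and $Q$ lie in $[-1,1]$, so $\langle r,\psi\rangle^2\le Q^2+4\|V\|$. Thus

$$\mathsf d\ge Q-Q^2-(4\ell+4)\|V\|.$$

The claim follows from $\mathsf d\le|\theta||\nabla J_\lambda|$ and $\ell\ge2$. $\square$

## B Proof of Lemma 2

Put $p=\sqrt{2J(\theta)}$ and write $V=yr+Z$, so that $\delta=(1-by)r-AZ$. By homogeneity and (4), both $V$ and $NV$ lie in $\mathsf T_\theta$. Hence so does $MV=MZ$. By (3),

$$p\|MZ\|\ge-\langle\delta,MZ\rangle=\langle AZ,MZ\rangle\ge\kappa\|Z\|\|MZ\|.$$

This gives $\|Z\|\le p/\kappa$. If $|y|\le\|Z\|$, then $\|V\|\le\sqrt2\,p/\kappa$ and we are done.

Otherwise $\|\Pi_\theta r\|\ge|y|/\|V\|\ge1/\sqrt2$. Projecting the formula for $\delta$ yields

$$|1-by|\le\sqrt2\,(p+2\|Z\|)\le3\sqrt2\,p/\kappa.$$

Therefore

$$\|V-V^\pi\|^2=\frac{(1-by)^2}{b^2}+\|Z\|^2\le\frac{19p^2}{\kappa^2(1-\gamma)^2}.\qquad\square$$

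## C Proof of Lemma 3

The operator $\bar A=\Pi_{\mathcal H}A$ commutes with each $E_q$. Hence

$$2f=e^2+Y,\qquad e:=1-by,\quad Y:=\|\bar AZ\|^2.$$

Along the flow, $\int|\nabla f|^2\le f(\theta(0))$. By Cauchy–Schwarz,

$$|\theta(\tau)|\le|\theta(0)|+\sqrt{\tau f(\theta(0))}, \tag{7}$$

so the flow exists for all time.

We first show that $f$ falls below $1/2$. The function $f$ equals $\frac12-by$ plus a homogeneous polynomial of degree $2\ell$. Rescale the parameter by $\varepsilon$ and time by $\varepsilon^{2-\ell}$. As $\varepsilon\to0$, the rescaled flow converges, on compact intervals of existence, to the ascent flow of $by$ from $\xi$.

In that flow the coordinates $c_j=u_j^\top v$ satisfy $\dot c_j=b\ell c_j^{\ell-1}$. For even $\ell$, $y>0$ initially. For odd $\ell$, the negative $c_j$ stay bounded and the largest positive one blows up, so $y>0$ at some time before the blow-up. In both cases, for small $\varepsilon$ the original flow reaches a value $f_1<1/2$.

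Suppose that $f$ then decreases to a limit $f_\infty>0$. Scaling the components of all $u_j$ orthogonal to $v$ by $e^a$ sends $V$ to $e^{aM}V$. The derivative of $f$ along this scaling is $\langle\bar AZ,M\bar AZ\rangle\ge Y$. Euler's identity also gives $\theta^\top\nabla f=\ell\,(Y-e(1-e))$. Consequently,

$$|\theta||\nabla f|\ge\max\{Y,\ |Y-e(1-e)|\}.$$

The right side can vanish only when $f\in\{0,1/2\}$. It is therefore bounded below by a positive constant on the compact set of pairs $(e,Y)$ with $Y\ge0$ and $f_\infty\le f\le f_1$. By (7), $|\nabla f|^2\ge c/(1+\tau)$ for some $c>0$ and all large $\tau$. This contradicts the integrability of $|\nabla f|^2$.

Thus $f\to0$. Since $V_\theta-V^\pi\in\mathcal H$, (1) gives $(1-\gamma)\|V_\theta-V^\pi\|\le\sqrt{2f}\to0$. $\square$

## D Proof of Lemma 4

*Step 1: passing to the sample.* The continuous functions $J_\lambda$ increase to $J$. By compactness, $J_\lambda>2h$ on $\Theta\cap\partial\Omega$ for all small $\lambda$. Fix such a $\lambda$.

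The function $\hat J:=\hat J_\lambda$ is a smooth function of the empirical averages that form the coefficients of $\mathcal L(\theta,\cdot)$. Their summands, and the $\theta$-derivatives of these summands, have integrable envelopes on $\Theta$. The uniform ergodic theorem gives $\hat J\to J_\lambda$ in $C^1(\Theta)$ almost surely as $m\to\infty$. So for large $m$ we have $\hat J>2h$ on $\Theta\cap\partial\Omega$. Moreover, the gradient flow $\hat\theta$ of $\hat J$ converges to that of $J_\lambda$ uniformly on $[0,T]$. We now condition on the data.

*Step 2: a supermartingale.* We combine a minimax potential of the type used in [18] with the SAGA memory recursion of [19, 1]. Let $w^\star(\theta)$ be the dual maximizer, and put $\Phi:=2\hat J-\mathcal L$ and $\mathsf g:=\nabla_w\mathcal L$. Strong concavity gives

$$\tfrac\lambda2|w-w^\star|^2\le\Phi-\hat J\le\tfrac1{2\lambda}|\mathsf g|^2. \tag{8}$$

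Fix $H>\max\{h,2\hat J(\theta^{(0)})\}$. By (8), the set $\{\zeta\in\Theta\times\mathbb R^d:\Phi\le H\}$ is compact. Choose a compact convex set containing its unit neighborhood. Let $L$ bound the norms and Lipschitz constants of $\nabla\Phi$ and of every $\nabla\mathcal L_i$ on that set. Take

$$\alpha\le\frac1{6mL},\qquad\beta\le\alpha\min\Big\{1,\frac{\lambda^2}{16L^2}\Big\}.$$

Define

$$\Delta_t:=\frac1m\sum_i|\zeta^{(t)}-\zeta_i|^2,\qquad\Psi_t:=\Phi(\zeta^{(t)})+4m\alpha L^2\Delta_t,\qquad\varsigma:=\inf\{t:\Psi_t\ge H\}.$$

For $t<\varsigma$, the step $\mathsf s=\zeta^{(t+1)}-\zeta^{(t)}$ has length at most $3L\alpha<1$, so the bounds involving $L$ apply. Let $\mathsf e=\mathsf G-\nabla\mathcal L(\zeta^{(t)})$. By (8), $|\nabla\hat J-\nabla_\theta\mathcal L|\le L|\mathsf g|/\lambda$. The projection step satisfies $\mathsf G_\theta^\top\mathsf s_\theta\le-|\mathsf s_\theta|^2/\beta$. Young's inequality and the identity $\mathsf s_w=\alpha(\mathsf g+\mathsf e_w)$ now give

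$$\nabla_\theta\Phi^\top\mathsf s_\theta\le-\frac{|\mathsf s_\theta|^2}{2\beta}+\beta|\mathsf e_\theta|^2+\frac{4\beta L^2}{\lambda^2}|\mathsf g|^2,$$

$$\nabla_w\Phi^\top\mathsf s_w=-\frac\alpha2|\mathsf g|^2-\frac{|\mathsf s_w|^2}{2\alpha}+\frac\alpha2|\mathsf e_w|^2.$$

Adding the smoothness term $\frac L2|\mathsf s|^2$, we obtain

$$\Phi(\zeta^{(t+1)})-\Phi(\zeta^{(t)})\le-\frac{|\mathsf s|^2}{4\alpha}-\frac\alpha4|\mathsf g|^2+\alpha|\mathsf e|^2.$$

Bounding a variance by a second moment gives $\mathbb E_t|\mathsf e|^2\le L^2\Delta_t$. Since $j_t$ is independent of $i_t$,

$$\begin{aligned}\mathbb E_t\Delta_{t+1}&\le\tfrac1m\mathbb E_t|\mathsf s|^2+(1-\tfrac1m)\Big[(1+\tfrac1{2m})\Delta_t+(1+2m)\mathbb E_t|\mathsf s|^2\Big]\\&\le(1-\tfrac1{2m})\Delta_t+2m\,\mathbb E_t|\mathsf s|^2.\end{aligned}$$

As $8m^2\alpha L^2\le1/(4\alpha)$, these estimates yield

$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\tfrac\alpha4|\mathsf g_t|^2-\alpha L^2\Delta_t\qquad(t<\varsigma).$$

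Thus $\Psi_{t\wedge\varsigma}$ is a nonnegative supermartingale. Ville's maximal inequality and telescoping give

$$\mathbb P(\varsigma<\infty)\le\frac{2\hat J(\theta^{(0)})}H,\qquad\mathbb E\sum_{t<\varsigma}\big(|\mathsf g_t|^2+\Delta_t\big)\le C_1, \tag{9}$$

where $C_1$ does not depend on $\beta$.

*Step 3: tracking the flow.* The error $\chi_t=\mathsf G_\theta-\nabla\hat J(\theta^{(t)})$ satisfies $|\chi_t|\le|\mathsf e_t|+L|\mathsf g_t|/\lambda$. By (9) and Cauchy–Schwarz,

$$\mathbb E\sum_{t<\min\{\varsigma,\,T/\beta\}}\beta|\chi_t|=\mathcal O(\sqrt\beta).$$

The projection is nonexpansive and fixes the points of $\hat\theta$. The discrete Grönwall inequality therefore shows that

$$\max_{t\le\min\{\varsigma,\,T/\beta\}}|\theta^{(t)}-\hat\theta(\beta t)|\to0$$

in probability as $\beta\downarrow0$.

*Step 4: trapping.* By (9), among the last $\lfloor\beta^{-1/2}\rfloor$ integers below $T/\beta$ there is a deterministic $t_1$ with

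$$\mathbb E\big[(|\mathsf g_{t_1}|^2+\Delta_{t_1})\mathbf 1_{t_1<\varsigma}\big]=\mathcal O(\sqrt\beta).$$

Combine this with (8) and Step 3. Outside an event of probability $2\hat J(\theta^{(0)})/H+o(1)$, we have $t_1<\varsigma$, $\theta^{(t_1)}\in\Omega$ and $\Psi_{t_1}\le\hat J(\hat\theta(T))+o(1)$. If the flow stays in $\Omega$, so do the iterates up to $t_1$.

Apply Ville's inequality again from time $t_1$. With conditional probability at least $1-\Psi_{t_1}/h$, all later iterates satisfy $\hat J(\theta^{(t)})\le\Psi_t<h$. Consecutive primal iterates are within $3L\beta$ of each other, so for small $\beta$ we have $\hat J<2h$ on the segments joining them. These segments lie in $\Theta$ and cannot meet $\partial\Omega$.

As $\beta\downarrow0$, the total failure probability is thus at most $2\hat J(\theta^{(0)})/H+\hat J(\hat\theta(T))/h$. Letting $\alpha\downarrow0$ allows $H$ to be arbitrarily large. As $m\to\infty$, the remaining term has limit at most $\eta$ almost surely. Fatou's lemma removes the conditioning on the data. $\square$

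## E Proof of Lemma 5

Write $p=\sqrt{2J(\theta)}$, $\mathsf v=\|V_\theta\|$ and $c_j=u_j^\top v$. We may assume $\mathsf v>0$ and $p\le\mathsf v$, so that $\|\Pi_\theta r\|\le p+2\mathsf v\le3\mathsf v$. All constants, and all $o(\cdot)$ terms as $\mathsf v\to0$, depend only on $(\sigma,B,\ell,\gamma)$.

Gaussian integration by parts gives $\sqrt{\ell!}\,\langle r,F\rangle=\mathbb E\,\partial_x^\ell F$. In particular,

$$\sqrt{\ell!}\,\langle r,\sigma(u_j^\top s)\rangle=c_j^\ell\,\mathbb E\sigma^{(\ell)}(u_j^\top s),$$

$$\sqrt{\ell!}\,\langle r,x\sigma'(u_j^\top s)\rangle=\ell c_j^{\ell-1}\,\mathbb E\sigma^{(\ell)}(u_j^\top s)+\mathcal O(|c_j|^\ell).$$

By Assumption 3, the expectation on the right is bounded away from zero, and both test functions have bounded norm. The first lies in $\mathsf T_\theta$, so $|c_j|^\ell\le C\mathsf v$ for every $j$. The second lies in $\mathsf T_\theta$ when $a_j\ne0$. For small $\mathsf v$ it improves the bound to $|c_j|^{\ell-1}\le C\mathsf v$ for these neurons. Since $\sum_j|a_j|\le B$, for each fixed $i\ge1$,

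$$\|\partial_x^iV\|\le C_i\,\mathsf v^{\,i/(\ell-1)}. \tag{10}$$

Split $V=Z+V_+$ with $Z=\sum_{q<\ell}E_qV$. We have

$$\|\partial_x^\ell V\|^2=\sum_{q\ge\ell}\frac{q!}{(q-\ell)!}\|E_qV\|^2,\qquad\frac{q!}{(q-\ell)!}\ge\max\{1,(q-\ell)^2\}.$$

Hence (10) gives $\|V_+\|+\|MV_+\|=o(\mathsf v)$.

Both $V$ and $x\partial_xV$ lie in $\mathsf T_\theta$. We construct a test function $\psi\in\mathsf T_\theta$ in each of two cases.

- If $\ell\ge3$, the differential equation for $\sigma$ shows that $\partial_x^2V=\sum_ja_jc_j^2\sigma''(u_j^\top s)$ also lies in $\mathsf T_\theta$. Take $\psi=MV$, so that $\langle r,\psi\rangle=0$.
- If $\ell=2$, take $\psi=2V-x\partial_xV=MV-\partial_x^2V$. By (10), $\|\partial_x^2V\|=\mathcal O(\mathsf v^2)$ and $|\langle r,\psi\rangle|=|\mathbb E\,\partial_x^4V|/\sqrt2=\mathcal O(\mathsf v^4)$.

In both cases $\|\psi-MZ\|=o(\mathsf v)$ and $\langle r,\psi\rangle=o(\mathsf v^2)$. Therefore (3) gives

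$$p\|\psi\|\ge-\langle\delta,\psi\rangle=\langle AZ,MZ\rangle+o(\mathsf v^2)\ge\kappa\|Z\|\|MZ\|-o(\mathsf v^2).$$

Since $\|MZ\|\ge\|Z\|=(1-o(1))\mathsf v$, we conclude that $p\ge(\kappa-o(1))\mathsf v$. $\square$

## F Proof of Lemma 6

This is a standard trace argument for linear models; see [20]. Let $v',v''$ be independent and uniform on the unit sphere, and put $\Lambda=\mathbb E[\varphi_{v'}\otimes\varphi_{v'}]$. By rotation invariance and Cauchy–Schwarz,

$$\mathbb E\|\Pi_{\mathsf S}r\|^2=\mathbb E\operatorname{tr}(\Pi_{\mathsf S}\Lambda)\le\sqrt{d'}\,\|\Lambda\|_{\rm HS}.$$

Finally,

$$\|\Lambda\|_{\rm HS}^2=\mathbb E\,(v'^\top v'')^{2\ell}=\frac{(2\ell-1)!!}{n(n+2)\cdots(n+2\ell-2)}\le\frac{(2\ell-1)!!}{n^\ell}.\qquad\square$$
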